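# Power-Mean Elicitation Under Anchoring: A Sharp Threshold for Deterministic Recovery

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Questions can change the values that they are meant to measure. We study a decision-maker with a power-mean malfare concept and known weights, who cannot be reset, and whose parameter is pulled toward the indifference point of every threshold dilemma that it answers. The pull is an unknown, order-preserving rule, fixed over time. It leaves at most a fraction $\beta<1$ of the distance to the question, and at least a fraction $\alpha>0$ of the distance between any two parameters. We prove that a deterministic protocol can recover the *original* concept to arbitrary accuracy if and only if $\beta\le 2\alpha$. Accuracy $\varepsilon$ takes $\Theta(\log^2(1/\varepsilon))$ queries when $\alpha<\beta<2\alpha$, and $1/\varepsilon$ queries, up to a logarithmic factor, when $\beta=2\alpha$. If the pull is continuously differentiable, then $O(\log^2(1/\varepsilon))$ queries suffice for small $\varepsilon$, whatever $\alpha$ and $\beta$ are. We also determine the optimal order of error under bounded noise when $\beta<2\alpha$, and show that randomized protocols fail when $\beta\ge5\alpha$.

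## KEYWORDS

Preference Elicitation; Power Means; Anchoring; Query Complexity; AI Alignment

## 1 INTRODUCTION

Large Language Models (LLMs) tend to adopt the views that their users appear to hold [11], and people adjust their judgments toward the numbers that they are shown [14]. This is a basic difficulty for alignment, which aims at values that the interaction itself may alter [2]. Becquey et al. [1] meet it directly. They prove that logarithmically many social dilemmas identify a fixed power-mean malfare concept [3]. When they run their search on LLMs, however, the result depends on where the search starts: a start at $p=1$ yields nearly utilitarian concepts, and a start at $p=\infty$ yields more egalitarian ones. They point to anchoring and sycophancy, suggest random dilemmas as a remedy, and leave the problem open. Can one learn what a decision-maker valued before the questions began?

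Existing guarantees for power means assume that the concept does not move [1, 9]. In survey research, Herriges and Shogren [7] model a respondent's new valuation as a weighted average of the old valuation and the amount asked about. They, and Whitehead [15], estimate the weight across a population of respondents. Other work studies preferences that follow a specified update rule [5], anchoring in deliberation [13], and search for a target whose motion is independent of the queries [8]. We consider a single respondent and an unknown, nonlinear form of the Herriges–Shogren rule. There is no reset: the respondent may be a person, an agent with persistent memory, or an LLM within one conversation. Our aim is to

> *recover the original social values from answers that the questions have already distorted.*

**Our Contributions.** We characterize when deterministic protocols that ask threshold dilemmas can do this (Theorem 2.3). The deciding quantity is the ratio $\beta/\alpha$, which measures how unpredictable the anchoring is. Its strength affects only constants. Below ratio $2$, unknown anchoring exactly squares the order of the query complexity. Above ratio $2$, no number of queries suffices, even if the anchoring rule is disclosed after the conversation. The obstruction disappears for continuously differentiable rules (Theorem 2.4). Theorems 2.5 and 2.6 treat noise and randomization.

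Our protocol never estimates the anchoring rule. It records a short conversation, steers the decision-maker to a candidate value, and replays the conversation to compare the candidate with the original. The recording step adapts the interval tracking used in control with quantized feedback [6, 12], and the constant $2$ is a data-rate condition of the kind found there. Xie and Guo [16] found a critical level of Lipschitz uncertainty for a different task, stabilization with exact observations. Replay is related to homing sequences, which replace resets in automata learning [10], and to the calibration of an unknown encoder on reference inputs [4]. To our knowledge, neither the threshold nor the quadratic bound for recovering an initial state appears in this literature.

## 2 MALFARE POWER-MEAN ELICITATION UNDER ANCHORING

An outcome assigns disutilities $\boldsymbol s\in[0,1]^n$ to $n\ge2$ groups with known positive weights $\boldsymbol w$ that sum to $1$. The decision-maker prefers outcomes with lower malfare
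$$\mathrm M_p(\boldsymbol s;\boldsymbol w)=\Big(\sum_i w_is_i^p\Big)^{1/p},\qquad p\in[1,\infty].$$
We call $x=1-1/p\in[0,1]$ its *state*.

The supremum distance $\Delta(p,p')$ between two concepts is the maximum of $|\omega^{1/p}-\omega^{1/p'}|$ over the nonzero partial sums $\omega$ of the weights [1, Eq. (1)]. The mean value theorem therefore gives
$$w_{\min}\ln(1/w_{\min})\,|x-x'|\le\Delta(p,p')\le\ln(1/w_{\min})\,|x-x'|.$$
For fixed weights, errors in $x$ and in $\Delta$ agree up to constants, and we work with $x$.

The *threshold dilemma* at $q\in[0,1]$ offers two outcomes. In the first, group $1$ suffers $1$ and the others suffer $0$. In the second, everyone suffers $w_1^{1-q}$. Their malfares are $w_1^{1-x}$ and $w_1^{1-q}$, so the second is strictly preferred exactly when $x>q$. We record the answer as $+$ if $x>q$, and as $-$ otherwise. All queries in this paper are of this form.

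**Definition 2.1 (Anchoring Influence).** Let $0<\alpha\le\beta<1$. An *influence* is a family $F$ of maps $F_q:[0,1]\to[0,1]$, one for each query $q$. It belongs to $\mathcal A(\alpha,\beta)$ if the following properties hold for all $q$:

1. **Pull:** $|F_q(x)-q|\le\beta|x-q|$ for all $x$;
2. **Retention:** $F_q(y)-F_q(x)\ge\alpha(y-x)$ for all $x<y$.

A decision-maker in state $x_t$ answers the query $q_t$ and moves to $x_{t+1}=F_{q_t}(x_t)$. We call $F$ *regular* if $F_q(x)=q+f(x-q)$ for a single function $f$ with $f(0)=0$ and all difference quotients in $[\alpha,\beta]$.

The point $F_q(x)$ lies between $q$ and $x$, on the same side of $q$ as $x$. It therefore does not matter whether the answer is given before or after the pull. The Herriges–Shogren rule is the linear case $F_q(x)=q+\lambda(x-q)$. Even this case depends on initialization: opening with $q=0$ or with $q=1$ leaves the same decision-maker in states that are $1-\lambda$ apart.

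**Definition 2.2 (Query Complexity).** A *protocol* knows $\alpha$ and $\beta$, but not $F$ or $x_0$. It asks queries adaptively, in one run, and outputs an estimate $\hat x$. Let $N_\varepsilon(\alpha,\beta)$ be the least worst-case number of queries of a deterministic protocol that guarantees $|\hat x-x_0|\le\varepsilon$ for all $F\in\mathcal A(\alpha,\beta)$ and all $x_0\in[0,1]$.

Throughout, hidden constants depend only on $\alpha$ and $\beta$.

**Theorem 2.3 (Minimax Query Complexity Under Anchoring).** *As $\varepsilon\to0$:*

1. *If $\beta=\alpha$, then $N_\varepsilon=\Theta(\log(1/\varepsilon))$.*
2. *If $\alpha<\beta<2\alpha$, then $N_\varepsilon=\Theta(\log^2(1/\varepsilon))$.*
3. *If $\beta=2\alpha$, then $N_\varepsilon=\Omega(1/\varepsilon)$ and $N_\varepsilon=O(\varepsilon^{-1}\log(1/\varepsilon))$.*

*If $\beta>2\alpha$, then no deterministic protocol, however many queries it asks, guarantees an error*
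$$\varepsilon<\frac{(1-\beta)(\beta-2\alpha)}{4\beta},$$
*while $N_\varepsilon$ is finite for every $\varepsilon>(\beta-2\alpha)/(\beta-\alpha)$. All of the lower bounds hold even if $F$ is promised to be regular.*

The threshold comes from a race. Each answer halves the range in which the current state can lie, and the pull shrinks that range by a further factor $\beta$. Meanwhile, the difference between two decision-makers may shrink by a factor $\alpha$. The protocol wins when $\beta/2\le\alpha$. An influence can win the race only by being rough, as the next result shows.

**Theorem 2.4 (Differentiable Influences).** *For all $0<\alpha\le\beta<1$ and $0<\varepsilon\le1/2$, there is a deterministic protocol with $O(\log^2(1/\varepsilon))$ queries and the following guarantee. Suppose that $F\in\mathcal A(\alpha,\beta)$, and that $\partial_xF_q(x)$ exists near $(x,q)=(1/2,1/2)$ and is continuous at that point. Then there is an $\varepsilon_0(F)>0$ such that $|\hat x-x_0|\le\varepsilon$ for all $x_0$, whenever $\varepsilon\le\varepsilon_0(F)$. For linear influences with unknown $\lambda\in[\alpha,\beta]$, one may take $\varepsilon_0=1/2$.*

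Call a decision-maker *$\eta$-noisy* if an adversary may displace each updated state by up to $\eta$ within $[0,1]$, and may choose the answer whenever $|x_t-q_t|\le\eta$.

**Theorem 2.5 (Minimax Error Under Noise).** *Let $\beta<2\alpha$, and let $\eta\in(0,1/2)$ be known. The least worst-case error of a deterministic protocol on $\eta$-noisy decision-makers is $\Theta(\eta^\gamma)$, where*
$$\gamma=\frac{\log(2\alpha/\beta)}{\log(2/\beta)}.$$
*This order of error is attained with $O(\log^2(1/\eta))$ queries.*

**Theorem 2.6 (Randomized Protocols).** *If $\beta\ge5\alpha$, then there is an $\varepsilon>0$ with the following property. For every randomized protocol, with any number of queries, some fixed $F\in\mathcal A(\alpha,\beta)$ and $x_0$ make the error exceed $\varepsilon$ with probability at least $0.45$.*

## 3 ELICITATION VIA RECORD AND REPLAY

A deterministic querying procedure is *$g$-separating* for $F$ if any two initial states at distance at least $g$ produce different answer sequences. Such a procedure records enough information to determine $x_0$ to within $g$, but in a code that depends on the unknown $F$. The decision-maker can be made to decode it.

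**Lemma 3.1 (Replay).** *Let $0<g<1$, and suppose that a procedure with at most $T$ queries is $g$-separating for $F\in\mathcal A(\alpha,\beta)$. Without further knowledge of $F$, one can find $x_0$ to within $2g$ using at most $T+k(T+m)$ queries, where $k=\lceil\log_2(1/g)\rceil$ and $m=\lceil\log_{1/\beta}(1/g)\rceil$.*

*Proof.* Run the procedure once, and call its queries and answers the *record*. To test a candidate $z$, ask the query $z$ a total of $m$ times. By Pull, the state is now some $z'$ with $|z'-z|\le g$. Then ask the recorded queries in order, until an answer differs from the record.

The two runs apply the same increasing maps. If the first difference is a $+$ in place of a $-$, then $z'>x_0$, so $x_0\le z+g$. If it is a $-$ in place of a $+$, then $x_0\ge z-g$. If there is no difference, then $|z'-x_0|<g$ by separation, and we output $z$.

Use these tests to bisect $[0,1]$. The current interval is always within distance $g$ of $x_0$. After $k$ tests it has length at most $g$, and we output its midpoint. ∎

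It remains to produce a separating record. The procedure $\mathrm{Record}(I_0,g,\alpha,\beta)$ takes an interval $I_0\subseteq[0,1]$ of length $\ell_0$ and a number $g\in(0,1)$. Put $g_t=\alpha^tg$. For $t=0,1,\dots$, it does the following.

1. Ask the midpoint $q_t$ of $I_t$. Stop if $\ell_t<2g_t$.
2. Set $\ell_{t+1}=\beta\ell_t/2-(\beta-\alpha)g_t$.
3. Set $I_{t+1}=[q_t,q_t+\ell_{t+1}]$ after a $+$, and $I_{t+1}=[q_t-\ell_{t+1},q_t]$ after a $-$.

Since $0<\ell_{t+1}\le\ell_t/2$, all queries lie in $I_0$. The number of queries does not depend on the answers.

**Lemma 3.2 (Record).** *The procedure stops*

- *within $2+\log(1/g)/\log(2\alpha/\beta)$ queries if $\beta<2\alpha$;*
- *within $1/g$ queries if $\beta=2\alpha$;*
- *after finitely many queries if $\beta>2\alpha$ and $g>\frac{\beta-2\alpha}{2(\beta-\alpha)}$.*

*If it stops, and Pull and Retention hold for queries and states in $I_0$, then it separates any two initial states in $I_0$ at distance at least $g$.*

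*Proof.* Put $\rho=\beta/(2\alpha)\ge1/2$ and $m_t=\ell_t/\alpha^t$. Then $m_0\le1$,
$$m_{t+1}=\rho m_t-(2\rho-1)g,$$
and the procedure stops once $m_t<2g$. If $\rho<1$, then $m_t\le\rho^t$. If $\rho=1$, then $m_t\le1-tg$. If $\rho>1$, the condition on $g$ says that the repelling fixed point $(2\rho-1)g/(\rho-1)$ exceeds $1$, so the recursion tends to $-\infty$. This proves the three bounds.

Now suppose that two runs $x_t<y_t$, with $y_0-x_0\ge g$, give identical answers throughout. We claim that $[x_t,y_t]\cap I_t$ always contains an interval of length $g_t$. This holds for $t=0$.

Suppose that it holds at time $t$, and that both runs answer $+$; the other case is symmetric. The interval then has the form $[a,a+g_t]\subseteq[q_t,q_t+\ell_t/2]$. In particular $\ell_t\ge2g_t$, so the procedure does not stop at time $t$. For $a'=F_{q_t}(a)$, Pull gives
$$q_t\le a'\le q_t+\beta(\ell_t/2-g_t).$$
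Hence $[a',a'+g_{t+1}]\subseteq I_{t+1}$. By Retention, this interval also lies in $[x_{t+1},y_{t+1}]$. The claim follows, and the procedure never stops, a contradiction. ∎

*Proof of the upper bounds in Theorem 2.3.* Apply both lemmas with $I_0=[0,1]$ and $g=\varepsilon/2$. If $\alpha=\beta$, the two properties force $F_q(x)=q+\alpha(x-q)$. Then no replay is needed, since any initial state consistent with the record is accurate. ∎

*Proof of Theorem 2.4.* Let $g=\varepsilon/2$ and $I=[1/2-\varepsilon,1/2+\varepsilon]$. First ask the query $1/2$ a total of $\lceil\log_{1/\beta}(1/\varepsilon)\rceil$ times, which brings every state into $I$. Then, for each $j=0,1,\dots$ with $\alpha_j:=1.1^j\alpha\le\beta$, run
$$\mathrm{Record}(I,\alpha^{S_j}g,\alpha_j,\beta_j),\qquad\beta_j=\min(\beta,1.5\alpha_j),$$
where $S_j$ is the number of queries asked so far. The state never leaves $I$. Lemma 3.2 gives $S_{j+1}=O(S_j+\log(1/\varepsilon))$. The number of stages depends only on $\alpha$ and $\beta$, so the whole procedure asks $O(\log(1/\varepsilon))$ queries.

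Let $\lambda\in[\alpha,\beta]$ be the derivative at $(1/2,1/2)$. For small $\varepsilon$, all difference quotients of $F_q$ on $I$, for $q\in I$, lie in $[\lambda/1.1,\,1.1\lambda]$. In the linear case this holds for every $\varepsilon$. Take the largest $j$ with $\alpha_j\le\max(\alpha,\lambda/1.1)$. Then $\alpha_j>\lambda/1.21$, so $1.1\lambda<1.5\alpha_j$. Thus Pull and Retention hold on $I$ with constants $(\alpha_j,\beta_j)$.

Two runs that start $g$ apart and agree before stage $j$ enter that stage at least $\alpha^{S_j}g$ apart. Stage $j$ therefore separates them. The procedure is $g$-separating, and Lemma 3.1 applies. We never need to know which stage was the right one. ∎

*Proof of the upper bound in Theorem 2.5.* Let $T=\lceil\log(1/\eta)/\log(2/\beta)\rceil$. We record $T$ queries while maintaining an interval $I_t$ that contains the state, starting from $[0,1]$. Ask the midpoint $q$ of $I_t$. After a $+$, set
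$$I_{t+1}=[\,q-2\eta,\ q+\beta|I_t|/2+\eta\,]\cap[0,1],$$
and proceed symmetrically after a $-$. Then $|I_{t+1}|\le\beta|I_t|/2+3\eta$, so $|I_T|\le7\eta$. Every noisy run that gives the recorded answers ends in $I_T$.

Set $g=\alpha^{-T}\eta\,(8+2/(1-\alpha))=O(\eta^\gamma)$. Suppose that a replay starts from $z_0\ge x_0+g$. By Retention and induction,
$$z_t-x_t\ge\alpha^tg-2\eta/(1-\alpha)\ge8\eta\qquad(t\le T).$$
The answers cannot all agree, because $|I_T|\le7\eta$. A $-$ in place of a recorded $+$ would require $z_t-x_t\le2\eta$. So the first difference reports the correct side. The same holds when $z_0\le x_0-g$.

Repeating a query $z$ for $O(\log(1/\eta))$ steps brings the state within $\eta+\eta/(1-\beta)$ of $z$. The bisection of Lemma 3.1, run for $\lceil\log_2(1/\eta)\rceil$ tests, therefore has error $O(g+\eta)=O(\eta^\gamma)$. ∎

## 4 LOWER BOUNDS VIA ADVERSARIAL INFLUENCE

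We extend a protocol that has halted by arbitrary further queries. For a deterministic protocol, the query $q_t$ is a function of the first $t$ answers. The main difficulty is that the adversary must use one influence for the whole conversation. The protocol can revisit any state and query, and so check the adversary's earlier behavior.

### 4.1 Hiding Two Decision-Makers

**Lemma 4.1 (Hiding).** *Let $N\in\mathbb N\cup\{\infty\}$ and $0<g<1$ satisfy*
$$g\sum_{0\le t<N}(2\alpha/\beta)^t<(1-\beta)(1-g).$$
*For every deterministic protocol, there are a regular $F$ and an $x_0\in[0,1-g]$ such that the runs from $x_0$ and $x_0+g$ give the same first $N$ answers. For every finite $t\le N$, their distance after $t$ queries is $g_t=\alpha^tg$.*

*Proof.* We give the influence slope $\alpha$ on the intervals between the two runs. These intervals move with $x_0$, and we arrange for the state to remain sensitive to $x_0$ at the faster rate $\beta$.

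*Collapsing maps.* For $t<N$, put
$$D_t=\sum_{t<r<N}2^{r-t-1}g_r,\qquad d_t=g_t+D_t.$$
If $N=\infty$, the hypothesis gives $2\alpha<\beta<1$, so these sums converge and $D_t\to0$. Since $D_{t-1}=d_t+D_t$, we have $D_t=\sum_{t<r<N}d_r$.

Writing $\operatorname{med}$ for the median, define
$$H^+_{c,d}(u)=\operatorname{med}(u-d,c,u),\qquad H^-_{c,d}(u)=\operatorname{med}(u,c,u+d).$$
The first map fixes every $u\le c$ and sends $[c,c+d]$ to $c$. The second fixes every $u\ge c$ and sends $[c-d,c]$ to $c$. Both are $1$-Lipschitz in $u$, are nondecreasing in $u$ and in $c$, and commute with a common translation of $u$ and $c$.

*Formal trajectories.* Fix an answer string $\sigma=(\sigma_0,\dots,\sigma_{t-1})$. It determines $q_0,\dots,q_t$. For any real $x_0$, write $u_s=x_s-q_s$, and define recursively for $s<t$
$$c_s=\begin{cases}u_s-D_s&\sigma_s=+,\\ u_s+d_s&\sigma_s=-,\end{cases}\qquad H_s=H^{\sigma_s}_{c_s,d_s},$$
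$$v_s=H_0\circ\dots\circ H_{s-1}(c_s),\qquad x_{s+1}=q_s+\alpha u_s+(\beta-\alpha)v_s.$$

We claim that raising $x_0$ by $\delta>0$ raises $x_s$ by at least $\beta^s\delta$. Suppose that this holds up to time $s$. Then $u_s$ and each of $c_0,\dots,c_s$ rise by at least $\beta^s\delta$. So does $v_s$, since it is nondecreasing in $(c_0,\dots,c_s)$ and commutes with their common translation. Thus $x_{s+1}$ rises by at least $\beta^{s+1}\delta$, which proves the claim.

*Choosing $x_0$.* Call $x_0$ *bad* for $\sigma$ if $-d_t\le u_t\le D_t$. By the claim, the bad set has measure at most $\beta^{-t}(d_t+D_t)$. Summing over all strings of length less than $N$ gives
$$\sum_{t<N}(2/\beta)^t\sum_{t\le r<N}2^{r-t}g_r=g\sum_{r<N}(2\alpha)^r\sum_{t\le r}\beta^{-t}\le\frac g{1-\beta}\sum_{r<N}(2\alpha/\beta)^r<1-g.$$
Choose $x_0\in[0,1-g]$ that is bad for no string. Define $\sigma_t$ inductively as the sign of $u_t$. Then $c_t$ is nonzero and has sign $\sigma_t$. Hence $H_t$ fixes $0$, preserves signs, and moves each point toward $0$ by at most $d_t$.

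*The influence.* Let $G=H_0\circ H_1\circ\cdots$, with one factor for each $t<N$. If $N=\infty$, the compositions converge uniformly, because the maps are $1$-Lipschitz and $\sum_td_t<\infty$. The function $G$ is nondecreasing and $1$-Lipschitz, and $G(0)=0$. Therefore
$$F_q(x)=q+\alpha(x-q)+(\beta-\alpha)G(x-q)$$
is a regular influence.

Take $u\in[u_t,u_t+g_t]$. This point has sign $\sigma_t$. Together, the maps $H_r$ with $r>t$ move it toward $0$ by at most $D_t$. It lands in $[c_t,c_t+d_t]$ if $\sigma_t=+$, and in $[c_t-d_t,c_t]$ if $\sigma_t=-$. In either case $H_t$ sends it to $c_t$, so $G(u)=v_t$. By induction, the actual runs from $x_0$ and $x_0+g$ are $x_t$ and $x_t+g_t$, and both answer $\sigma_t$. ∎

*Proof of the lower bounds in Theorem 2.3 for $\beta=\alpha$ and $\beta\ge2\alpha$.* With $N$ binary answers there are at most $2^N$ outputs, so $N_\varepsilon\ge\log_2(1/(2\varepsilon))$.

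If $\beta=2\alpha$, apply Lemma 4.1 with $g=3\varepsilon$. Its hypothesis holds whenever $3\varepsilon N<(1-\beta)(1-3\varepsilon)$, and a common output is wrong for one of the two runs. Thus $N_\varepsilon=\Omega(1/\varepsilon)$.

If $\beta>2\alpha$, take $N=\infty$ and $g=(1-\beta)(\beta-2\alpha)/(2\beta)<1/2$. The left side of the hypothesis equals $(1-\beta)/2$, so the lemma applies. Any output has error at least $g/2$ on one of the runs. Both runs use the same $F$, so disclosing $F$ afterward does not help. ∎

*Proof of the lower bound in Theorem 2.5.* Take $N=\lceil\log(1/\eta)/\log(2/\beta)\rceil$ and $g=c\,(\beta/(2\alpha))^N$. For a small enough constant $c\in(0,1/2)$, Lemma 4.1 applies. After $N$ queries, the runs are $c(\beta/2)^N\le\eta$ apart. One displacement merges them for good, and the error is at least $g/2=\Omega(\eta^\gamma)$. ∎

### 4.2 The Quadratic Lower Bound

The first $\Theta(\log(1/\varepsilon))$ queries pass $x_0$ through as many unknown maps. We show that inverting their composition costs $\Omega(\log(1/\varepsilon))$ further queries per map. The following lemma completes the proof of Theorem 2.3.

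**Lemma 4.2 (Cost of Decoding).** *If $\alpha<\beta$, then a deterministic protocol that is $\varepsilon$-accurate for all regular influences needs $\Omega(\log^2(1/\varepsilon))$ queries in the worst case.*

*Proof.* Suppose that the protocol asks at most $N$ queries. Put $\lambda=(\alpha+\beta)/2$ and $\kappa=(\beta-\alpha)/(\beta+\alpha)$. Fix an integer $T\ge1$, and let
$$h=\frac{(1-\lambda)\lambda^T}{16\,T^2\,2^T}.$$

*Step 1: A run with separated positions.* Consider the linear influence with rate $\lambda$, and write $u_t=x_t-q_t$. For a fixed answer string, the quantities $u_t$ and $u_s-u_t$, for $0\le s<t<T$, together with $u_0$, are affine in $x_0$. There are at most $T^2$ of them, and each has slope at least $(1-\lambda)\lambda^T$ in absolute value. Over all strings, the set of $x_0$ for which one of them lies in $[-2h,2h]$ has measure at most $1/4$.

Choose $x_0^*\in[1/4,3/4]$ outside this set, and denote its run by $x_t^*$ and $u_t^*$. The intervals $[u_t^*-h,u_t^*+h]$, for $t<T$, are disjoint and omit $0$.

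*Step 2: Reduction to a chain of maps.* Let $\phi_0,\dots,\phi_{T-1}$ be increasing bijections of $[-h,h]$ with difference quotients in $[1-\kappa,1+\kappa]$. We call them *layers*. Define
$$f(u_t^*+\lambda^t\xi)=\lambda u_t^*+\lambda^{t+1}\phi_t(\xi)\qquad(|\xi|\le h),$$
and $f(u)=\lambda u$ elsewhere. This gives a regular influence.

Put $\xi_T=0$ and $\xi_t=\phi_t^{-1}(\xi_{t+1})$. The run from $x_0^*+\xi_0$ has $x_t=x_t^*+\lambda^t\xi_t$ for $t\le T$. Whatever the layers are, it gives the same first $T$ answers as the linear run, and it reaches $x_T^*$.

From then on, we reveal the exact state after each query. Each query evaluates at most one layer at one point. It suffices to answer $N$ such evaluations while keeping $\xi_0$ uncertain.

*Step 3: Windows.* Let $r=\kappa/10$ and $h_j=hr^j$. For a word $a=e_1\cdots e_j$ over the letters $\{-1,0,1\}$, let $J(a)$ be the closed interval with center $\sum_{i\le j}3e_ih_i$ and radius $h_j$. The three windows $J(ae)$ are disjoint and lie in the interior of $J(a)$.

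For words $a,b$ of equal length, we define a map $\phi_{a,b}$ that translates $J(a)$ onto $J(b)$. For empty words it is the identity. The map $\phi_{ae,be'}$ agrees with $\phi_{a,b}$ outside the interior of $J(a)$, translates $J(ae)$ onto $J(be')$, and is affine on the two remaining pieces. Its slopes on these pieces differ from $1$ by at most $6r/(1-4r)\le\kappa$. Note that $\phi_{ae,be}=\phi_{a,b}$.

*Step 4: The adversary.* For each layer $t$, the adversary keeps words $a_t,b_t$ of a common length $j_t$, initially empty, and uses $\phi_t=\phi_{a_t,b_t}$. Let $a_T=000\cdots$ and $j_T=\infty$. Let $n_t$ count the past evaluations of layer $t$ at points of $J(a_t)$. The adversary maintains three invariants:

- **(I1)** $b_t$ is a prefix of $a_{t+1}$; in particular, $j_t\le j_{t+1}$.
- **(I2)** If $j_t<j_{t+1}$, then $n_t=0$.
- **(I3)** The current layers agree with all past evaluations.

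Suppose that layer $t$ is evaluated at $\xi$. If $\xi\notin J(a_t)$ or $j_t=j_{t+1}$, the adversary answers with the current map.

Otherwise, let $s\le t$ be least such that every layer $i$ with $s\le i<t$ has $j_i=j_t$ and $n_i>0$. At least two letters $e$ satisfy $\xi\notin J(a_te)$. For one of them, the windows $J(a_ie)$, for $s\le i<t$, retain at most half of the $\sum_{s\le i<t}n_i$ counted evaluations. The adversary appends this letter to $a_s,\dots,a_t$ and to $b_s,\dots,b_{t-1}$. It appends to $b_t$ the next letter of $a_{t+1}$. It then answers with the new map.

This update preserves (I1). It preserves (I3), because layers $s,\dots,t-1$ do not change as functions, and layer $t$ changes only on a window with no past evaluations. For (I2), only layers $t$ and $s-1$ need checking. The new $n_t$ is $0$ by the choice of $e$. If $s>0$, then $n_{s-1}=0$, by the minimality of $s$ and the old invariant.

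Now consider the potential
$$\Phi=\sum_{t<T}(j_t+2n_t).$$
An evaluation without an update raises $\Phi$ by at most $2$. An update adds $t-s+1$ to the lengths and removes at least $(t-s)/2$ from the counts, so it raises $\Phi$ by at most $1$. At the end we therefore have $Tj_0\le\Phi\le2N$.

*Step 5: Two consistent initial states.* Let $t$ be the last layer with $j_t=j_0$. By (I2), $n_t=0$. Append to $b_t$ the next letter of $a_{t+1}$, and append either $-1$ or $1$ to $a_t$. Both choices agree with every evaluation.

By (I1) and backward induction, $\xi_{i+1}\in J(b_i)$ and $\xi_i\in J(a_i)$ for all $i$. The two choices give the same $\xi_{t+1}$, and values of $\xi_t$ that differ by $6h_{j_0+1}$. The earlier layers are translations on their windows, so the values of $\xi_0$ differ by the same amount. Accuracy forces
$$2\varepsilon\ge6h\,r^{1+2N/T}.$$
Since $\log(1/h)=O(T)$, for small $\varepsilon$ we can choose $T=\Theta(\log(1/\varepsilon))$ with $h\ge\sqrt\varepsilon$. This gives $N=\Omega(T\log(1/\varepsilon))$. ∎

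### 4.3 Randomized Protocols

The influence in Lemma 4.1 is tailored to the protocol. Against randomization, we draw an influence in advance, at the price of a larger ratio and of discontinuous maps.

*Proof of Theorem 2.6.* Let $\theta=0.9$. Partition $[-1,1]\setminus\{0\}$ into the *cells* $\pm(\theta^{k+1},\theta^k]$, for $k\ge0$. For each cell $C$, draw $\xi_C$ independently and uniformly from $\theta C$. Set $f(0)=0$ and
$$f(u)=\alpha u+(\beta-\alpha)\xi_C\qquad(u\in C).$$
The step function $u\mapsto\xi_C$ is nondecreasing and lies between $0$ and $u$. Hence $F_q(x)=q+f(x-q)$ belongs to $\mathcal A(\alpha,\beta)$. Draw $x_0$ independently and uniformly from $[0,1/2]$.

Put $K=1/(\theta(\beta-\alpha))$ and $\Lambda=1+K$. We claim that, for every fixed query sequence, $x_t$ has density at most $2\Lambda^t$. This holds for $t=0$. Assume it up to time $t$, and write $u_s=x_s-q_s$.

The map $f$ sends $C$ into $E_C=(\alpha+\theta(\beta-\alpha))C$, and these intervals are disjoint. Fix a cell $C$ and an interval $J$, and condition on all the randomness except $\xi_C$. The conditioning determines whether any of $u_0,\dots,u_t$ lies in $C$, because $\xi_C$ has no effect before the first visit. That event has probability at most $2|C|\sum_{s\le t}\Lambda^s$.

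Moreover, $u_t$ is nondecreasing in $\xi_C$. Hence $\alpha u_t+(\beta-\alpha)\xi_C$ increases in $\xi_C$ at rate at least $\beta-\alpha$. The conditional probability that $u_t\in C$ and $f(u_t)\in J$ is thus at most $K|J\cap E_C|/|C|$. Summing over cells gives
$$\Pr[f(u_t)\in J]\le2K|J|\sum_{s\le t}\Lambda^s\le2\Lambda^{t+1}|J|,$$
which proves the claim.

Now fix the protocol's random seed, and let $g\le1/2$ and $g_t=\alpha^tg$. The set of $u\in[-1,1]$ for which $[u,u+g_t]$ is not inside one cell has measure $O(g_t\log(2/g_t))$. A union bound over answer strings shows that some $u_t$ enters this set with probability at most
$$O\Big(g\sum_{t\ge0}(2\alpha\Lambda)^t\,\big(t+\log(2/g)\big)\Big).$$
Since $5\alpha\le\beta<1$, we have $2\alpha\Lambda<2/5+5/9<1$. So a small enough $g$, independent of the protocol, makes this probability at most $0.1$.

Outside this event, induction shows that the runs from $x_0$ and $x_0+g$ stay $g_t$ apart, share a cell at every step, and give identical answers. The output then has error at least $g/2$ on one of them. Averaging over the seed, $F$, $x_0$ and the two runs yields a fixed instance with error greater than $\varepsilon=g/3$ with probability at least $0.45$. ∎

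## 5 DISCUSSION

**Implications.** In this model, dependence on initialization does not show that a decision-maker lacks definite values. The values exist, and the protocols of Section 3 recover them under the stated conditions. The protocols can also undo their own effect: asking the query $\hat x$ another $O(\log(1/\varepsilon))$ times returns a noiseless decision-maker to within $2\varepsilon$ of $x_0$.

A warm-up of random dilemmas, as suggested in [1], has a different effect. Under a regular influence, any common sequence of $k$ queries leaves all decision-makers within $\beta^k$ of one another. The warm-up removes the initialization from the state, and it removes the original values along with it.

**Limitations.** The model has a single scalar state, and we have not tested it on LLMs. If every query can be asked in a fresh context, ordinary binary search suffices.

The assumption that the influence is fixed over time cannot simply be dropped. Suppose that the first query may have its own rate. On its longer side, a state at distance $1/2$ with rate $\alpha$ and a state at distance $\alpha/(2\beta)$ with rate $\beta$ give the same answer and then coincide. This forces an error of at least $(1-\alpha/\beta)/4$.

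Three questions remain open: whether randomization helps when $2<\beta/\alpha<5$, whether the logarithmic factor at $\beta=2\alpha$ is necessary, and what happens when the weights are also unknown and subject to anchoring.
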